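# Cross-Lag Products and the Dahlquist Barrier in Higher-Order Tensor RNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order tensor RNN (HOT-RNN) predicts from degree-$P$ products of $L$ lagged states. We ask what the products of *different* lags contribute, and answer this for polynomial differential equations sampled with a small time step. For almost every vector field of degree $D\ge2$, in any dimension, the best order of accuracy with bounded weights is $L(D-1)^{L-2}P+O(1)$ as $P\to\infty$, and stable cells attain this rate. Without cross-lag products it is exactly $L\lceil P/(D-1)\rceil-1$. The gain is therefore exponential in the number of lags when $D\ge3$. In that case a sufficiently large fixed $P$ gives stable cells whose accuracy exceeds any prescribed power of $L$, whereas the classical barriers for multistep methods are linear in $L$. For almost every quadratic field, and for the Lorenz system at all parameter values, cross-lag products do not raise the best order of accuracy at all.

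## 1. Introduction

How much does a forecaster gain by remembering the past when it already observes the whole state? The past then contains no new information, but it can still save computation. Multistep integrators exploit this, and their limits are well understood. In particular, an explicit zero-stable linear method with $L$ steps has order of accuracy at most $L$ (Dahlquist, 1956).

The HOT-RNN of Yu, Zheng, Anandkumar and Yue (2017) also keeps $L$ past states. Unlike a classical integrator, it has weights fitted to one system, and it multiplies states from different times. These *cross-lag products* account for most of its weight tensor, yet the number of lags plays no separate role in that paper's approximation theorem. This leaves a basic question: do cross-lag products make a stable forecaster more accurate, and by how much?

The answer depends sharply on the degree $D$ of the dynamics. Our contributions are the following.

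- We determine the best order of accuracy up to an additive term independent of $P$. As $P\to\infty$, cross-lag products multiply it by $(D-1)^{L-1}$, and requiring stability does not change this factor (Theorem 1).
- For $D\ge3$ we break the linear barrier at fixed $P$. For example, $\dot x=x-x^3$ has stable cubic cells of accuracy $(L^2+2L-1)/2$ for every odd prime $L$ (Theorem 2).
- We prove that the exact barrier for generic quadratic dynamics and for the Lorenz system is $LP-1$, with or without cross-lag products (Theorem 3).

## 2. Related Work

**Multistep methods.** Dahlquist's barrier was extended to methods using higher derivatives by Reimer (1968), and to multistage methods by Jeltsch and Nevanlinna (1984). For a fixed number of derivatives or stages, these barriers remain linear in the number of steps. They concern formulas whose coefficients do not depend on the equation, so our constructions do not contradict them. Schemes tailored to one equation are also classical (Mickens, 1994), but they generally use division or other non-polynomial operations.

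**Polynomial autoregression.** A HOT-RNN cell with linear activation is the model used in next-generation reservoir computing (Gauthier et al., 2021). Chen et al. (2022) observed that this model learns time-stepping schemes. Zhang et al. (2024) explained its instabilities by comparison with Adams–Bashforth methods. Closest to our question, Gross (2026) expands delayed polynomial features in the time step to study the training error. The view of the cell as an integrator comes from these works. To our knowledge, its best possible order of accuracy has not been determined.

**Algebraic tools.** We use formal blow-up solutions as in Kovalevskaya–Painlevé analysis (Goriely, 2001), and the Riemann–Roch theorem on generalized Fermat curves (González-Diez et al., 2009). The results for fixed $P$ use the Wronskian count familiar from Hermite–Padé approximation, and a theorem of Mann (1942).

## 3. Higher-Order Tensor RNNs as Multistep Methods

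**Forecasting polynomial dynamics.** Consider $\dot x=f(x)$, where $f:\mathbb R^d\to\mathbb R^d$ is a polynomial map of degree $D\ge2$. Write $f_D$ for its homogeneous part of degree $D$ and $\varphi_t$ for its flow, and put

$$\kappa=D-1,\qquad \partial=f\cdot\nabla .$$

We call $f$ *regular* if either

- $f_D=(c_1x_1^D,\dots,c_dx_d^D)$ with all $c_i\neq0$, or
- the coefficients of $f_D$ are algebraically independent over $\mathbb Q$.

The lower-degree terms are arbitrary. Every scalar equation is regular, and so is almost every field in each dimension.

We study the HOT-RNN transition with linear activation, taking the hidden state to be the forecast itself:

$$h_{n+1}=\mathcal W_\tau(s_n,\dots,s_n)=G_\tau(h_n,\dots,h_{n-L+1}),\qquad s_n=(1,h_n,\dots,h_{n-L+1}).$$

Here $\tau\in(0,1]$ is the time step, $L\ge2$, and the weight tensor is contracted with $P\ge1$ copies of $s_n$.

A *cell* is thus a family $G_\tau(X_0,\dots,X_{L-1})$ of polynomial maps of degree at most $P$. Its coefficients may depend on $f$ and $\tau$ in any way, provided that they are **bounded uniformly in $\tau$**. We place no restriction on the tensor-train rank.

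Fix a closed ball $B\subset\mathbb R^d$ of positive radius. For an integer $q\ge0$, the cell has *accuracy* $q$ if

$$\sup_{x\in B}\left|\varphi_\tau(x)-G_\tau\big(x,\varphi_{-\tau}(x),\dots,\varphi_{-(L-1)\tau}(x)\big)\right|=O(\tau^{q+1})\qquad(\tau\to0).$$

This is the usual order of accuracy. We call $P$ the *tensor order*.

A cell is *additive* if $G_\tau=\sum_jG_{\tau,j}(X_j)$, so that it has no cross-lag products. It is *residual* if $G_\tau=X_0+\tau N_\tau$, where $N_\tau$ has bounded coefficients. Let $q_{\rm all}$, $q_{\rm add}$ and $q_{\rm res}$ be the best accuracies of arbitrary, additive and residual cells, for given $f$, $L$ and $P$.

**Classical cells.** Put $M=\lceil P/\kappa\rceil$. The time derivative $\partial^ix$ has degree at most $1+\kappa i$, which is at most $P$ for $i<M$. Hermite extrapolation from these $M$ quantities at each lag is an additive cell with error $O(\tau^{LM})$. Interpolating $\dot x$ instead, and integrating, gives an additive residual cell. Hence, for every $f$,

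$$q_{\rm add}\ge LM-1,\qquad q_{\rm res}\ge L(M-1).\tag{1}$$

**Long-term error.** An accurate cell can be unstable when fed its own predictions. Residual cells are stable, with an error growth rate that does not depend on the cell.

**Proposition 1.** *Take a residual cell of accuracy $q\ge1$ and a number $\lambda>\sup_B\|f'\|$. There are $C,\eta,\tau_0>0$ with the following property. Suppose that $\tau\le\tau_0$, that a solution $x(t)$ stays in $B$, and that the $L$ starting values have errors at most $\varepsilon$. Then*

$$|h_n-x(n\tau)|\le C(\varepsilon+\tau^q)\,e^{\lambda n\tau}$$

*for as long as the right side is at most $\eta$.*

The proof is a standard Gronwall argument (Appendix A.5). With exact starting values, the guaranteed forecast horizon is $(q/\lambda)\log(1/\tau)-O(1)$. Its leading term is proportional to the accuracy.

## 4. Accuracy Theorems for HOT-RNNs

We first fix the number of lags and let the tensor order grow.

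**Theorem 1.** *Let $f$ be regular of degree $D=\kappa+1\ge2$. For all $L\ge2$ and $P\ge1$,*

$$q_{\rm add}=L\lceil P/\kappa\rceil-1$$

*and*

$$L\kappa^{L-2}\big(P-d(L+1)\kappa\big)\ \le\ q_{\rm res}\ \le\ q_{\rm all}\ <\ L\kappa^{L-2}(P+\kappa).$$

*In particular, $q_{\rm res}/q_{\rm add}$ and $q_{\rm all}/q_{\rm add}$ both tend to $(D-1)^{L-1}$ as $P\to\infty$.*

**Remarks.** The first formula shows that fitting the weights to $f$ does not help by itself: no additive cell beats Hermite extrapolation. The whole gain comes from cross-lag products. For $D\ge3$, a tensor order linear in $L$ already gives accuracy exponential in $L$.

The upper bounds hold at every tensor-train rank. For $d=1$, the lower bound is attained at rank at most $2L\kappa^{\lfloor L/2\rfloor}+2$, independently of $P$ (Appendix A.2).

Next we fix the tensor order and let the number of lags grow, as in Dahlquist's theorem.

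**Theorem 2.** *Let $f$ be regular of degree $D\ge3$.*

*(a) If $1\le k\le L$ and $P\ge d(8k^2+\kappa)$, then $q_{\rm res}\ge2k\binom Lk$.*

*(b) For each fixed $P$, we have $q_{\rm all}=O(L^{2P})$.*

*(c) If $d=1$, $D=3$, $P=4$ and $L$ is an odd prime, then $q_{\rm res}\ge(L^2+2L-1)/2$. If $f$ is odd, then $P=3$ suffices.*

*Proof sketch.* Full proofs are in Appendix A. Near a complex blow-up time, a solution behaves like $t^{-1/\kappa}$. After rescaling, its lags become

$$Y_j=(u+j)^{-1/\kappa},\qquad 0\le j<L.$$

We reduce both bounds to approximating the next state $Y_{-1}$ by polynomial expressions in these functions at $u=\infty$.

When $\kappa=1$, partial fractions turn every cross-lag product into a sum of single-lag terms. When $\kappa\ge2$, each lag adjoins a new radical, and together the lags define a curve on which they have $L\kappa^{L-1}$ poles. Counting zeros and poles bounds the accuracy. Riemann–Roch shows that essentially every order of vanishing below that bound is attained. This lets us cancel the error one term at a time with corrections of size $O(\tau)$, which preserve stability.

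For fixed $P$, a Wronskian shows that the attainable orders have positive density. Multiplying polynomials adds their orders, and Mann's theorem then fills the gaps.

## 5. Barrier for Quadratic Dynamics

The Lorenz system is

$$\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z .$$

It is not regular, and its blow-up solutions generally contain logarithms (Tabor and Weiss, 1981). It nevertheless obeys the same barrier as a regular quadratic field.

**Theorem 3.** *Let $f$ be a regular quadratic field, or the Lorenz field with any real $\sigma,\rho,\beta$. Then*

$$q_{\rm all}=q_{\rm add}=LP-1 .$$

We first convert accuracy into a formal identity.

**Lemma 1 (Formal accuracy).** *Suppose that a cell has accuracy $q$. Then there is a polynomial map $G(\tau,X_0,\dots,X_{L-1})$, of degree at most $P$ in $X$ and additive if the cell is, such that*

$$e^{\tau\partial}x-G\big(\tau,x,e^{-\tau\partial}x,\dots,e^{-(L-1)\tau\partial}x\big)\in\tau^{q+1}\,\mathbb R[x][[\tau]]^d .\tag{2}$$

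*Proof.* Expand the target and each permitted monomial in the lags through order $\tau^q$. The coefficients lie in a finite-dimensional space of polynomials in $x$, on which $\sup_B|\cdot|$ is a norm. Since the weights $w(\tau)$ are bounded, accuracy gives

$$T(\tau)=A(\tau)w(\tau)+O(\tau^{q+1}),$$

where the vector $T$ and the matrix $A$ are polynomial in $\tau$.

Put $A$ in Smith normal form over the ring of analytic germs at $0$. In the new coordinates the weights are still bounded. Each equation reads either $T_i=O(\tau^{q+1})$ or $T_i=\tau^{s_i}w_i+O(\tau^{q+1})$. In the second case, $\tau^{\min(s_i,q+1)}$ divides $T_i$. The system therefore has an analytic solution, which we truncate. ∎

*Proof of Theorem 3.* The lower bound is (1). The upper bound for regular fields is proved in Appendix A.3. For the Lorenz field, we test (2) on the fast rotation of $(y,z)$ that occurs when $x$ is large.

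*Step 1: a formal invariant curve.* Let $\mathcal O=\mathbb C[[1/w]]$. For $\eta\in\mathcal O$, define the derivation $\partial=\sigma(\eta-w)\,d/dw$ on $\mathbb C((1/w))$. It does not raise the degree in $w$. The equations

$$\eta=\frac{\partial\zeta+\beta\zeta}{w},\qquad \zeta=\rho-\frac{\partial\eta+\eta}{w}$$

define a contraction of $\mathcal O^2$ in the $1/w$-adic metric. Its fixed point satisfies $\partial(w,\eta,\zeta)=f(w,\eta,\zeta)$.

*Step 2: a rotating perturbation.* Write $\mu=(\rho-\zeta)a-1$. In the same way, the equations

$$a=\frac{\partial a+\mu a-\sigma(1-a)}{wb},\qquad b=-\mathrm i+\frac{\partial b+(\mu+\beta)b-\eta a}{w(b-\mathrm i)}$$

have a solution with $a\in w^{-1}\mathcal O$ and $b\in-\mathrm i+w^{-1}\mathcal O$. Put $\nu=\mu-wb\in\mathrm iw+\mathcal O$. Then

$$\partial a+\nu a=\sigma(1-a),\qquad \nu=(\rho-\zeta)a-1-wb,\qquad \partial b+\nu b=\eta a+w-\beta b .$$

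Adjoin a symbol $\theta$ with $\theta^2=0$ and $\partial\theta=\nu\theta$. These three identities say that

$$\xi=(w,\eta,\zeta)+\theta\,(a,1,b)$$

satisfies $\partial\xi=f(\xi)$. We may therefore substitute $\xi$ into (2).

*Step 3: an exponential polynomial.* Write $e^{-j\tau\partial}\theta=E_j\theta$. Then

$$e^{-j\tau\partial}\xi=\xi_j+\theta E_jv_j,\qquad \xi_j\in w\,\mathcal O[[\tau]]^3,\quad v_j\in\mathcal O[[\tau]]^3,$$

and the second coordinate of $v_j$ is $1$. Taking the coefficient of $\theta$ in the second coordinate of (2) gives

$$\sum_{j=-1}^{L-1}A_jE_j\equiv0\pmod{\tau^{q+1}}.\tag{3}$$

Here $A_{-1}=-1$. For $j\ge0$ we have $A_j\in w^{P-1}\mathcal O[[\tau]]$, since the first derivatives of $G$ have degree at most $P-1$.

Give $\tau^kw^n$ the weight $n-k$. Since $\partial^k\theta=((\mathrm iw)^k+\text{lower powers of }w)\,\theta$, the series $E_j$ equals $e^{-\mathrm ij\tau w}$ plus terms of negative weight.

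Let $\omega\ge0$ be the largest weight occurring in $A_{-1},\dots,A_{L-1}$. The weight-$\omega$ part of $A_j$ is $w^\omega p_j(\tau w)$, where $p_j$ is a polynomial of degree less than $P$. Moreover, $p_{-1}$ is constant and not all $p_j$ vanish. By (3), the nonzero function

$$s\longmapsto\sum_{j=-1}^{L-1}p_j(s)\,e^{-\mathrm ijs}$$

has a zero of order at least $q+1$ at $s=0$. It solves a linear differential equation of order $LP+1$ with constant coefficients. Hence $q+1\le LP$. ∎

## 6. Examples

**Two lags.** For $\dot x=cx^3$, put $\Delta_n=h_n-h_{n-1}$. The residual cell

$$h_{n+1}=h_n+c\tau\left(h_n^3+\tfrac32h_n^2\Delta_n+\tfrac{19}4h_n\Delta_n^2+\tfrac{119}8\Delta_n^3\right)$$

has accuracy $4$. To check this on an exact solution, set $z=2c\tau h_n^2$ and $r=\Delta_n/h_n$, so that $z=(1-r)^{-2}-1$. The exact increment divided by $c\tau h_n^3$ is

$$1+\tfrac34z+\tfrac58z^2+\tfrac{35}{64}z^3+O(z^4)=1+\tfrac32r+\tfrac{19}4r^2+\tfrac{119}8r^3+O(r^4).$$

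A stable explicit linear two-step method has accuracy at most $2$.

**A double well.** For $\dot x=x-x^3$ and $P=3$, the results give the following accuracies.

| Lags $L$ | 3 | 5 | 7 | 11 |
|---|---|---|---|---|
| Best stable explicit linear multistep method | 3 | 5 | 7 | 11 |
| Best additive cell, stable or not | 5 | 9 | 13 | 21 |
| Stable cell with cross-lag products, at least | 7 | 17 | 31 | 71 |

## 7. Discussion

For regular polynomial dynamics, the value of cross-lag products is governed by the branching of solutions in complex time. Poles give no gain, while branch points of order $\kappa$ give a factor $\kappa$ for each additional lag.

These results concern what a cell can represent as $\tau\to0$. The constants depend on $L$ and $P$, and we make no claim about training. The upper bounds assume bounded weights and linear activation, and they do not cover gates or extra hidden coordinates.

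Two gaps remain within our setting. At large fixed $P$, Theorem 2 places the exponent of $L$ only between a constant multiple of $\sqrt{P/d}$ and $2P$. For the quadratic systems of Theorem 3, we locate $q_{\rm res}$ only between $L(P-1)$ and $LP-1$.

## Appendix A.

### A.1 The Curve of Lags

Consider the *model equation* $\dot y=y^D/\kappa$. In the variable $u=y^{-\kappa}$ it reads $\dot u=-1$. The state $j$ time units before $y$ is therefore

$$Y_j=(u+j)^{-1/\kappa}=y\,(1+jy^\kappa)^{-1/\kappa}\in\mathbb Q[[y]].$$

The *order* of a series, written $\operatorname{ord}$, is the lowest degree that occurs in it.

By Kummer theory, the field $K=\mathbb C(Y_0,\dots,Y_{L-1})$ is Galois of degree $\kappa^L$ over $\mathbb C(u)$. Its group multiplies the $Y_j$ by independent $\kappa$th roots of unity. The monomials $Y^a$ with $0\le a_j<\kappa$ form a basis.

Let $\mathcal C$ be the smooth projective curve with function field $K$. The map $u$ has ramification index $\kappa$ over $0,-1,\dots,1-L$ and $\infty$, and is unramified elsewhere. The function $Y_j$ has simple poles over $-j$, simple zeros over $\infty$, and no other zeros or poles.

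Let $H$ be the sum of the points over $0,\dots,1-L$, and let $E$ be the sum of the points over $\infty$. Put

$$\delta=\deg H=L\kappa^{L-1},\qquad b=(L-1)(\kappa-1).$$

We have $\deg E=\kappa^{L-1}$. Expansion in $y$ is expansion at one point $o$ of $E$. By Riemann–Hurwitz, the genus $\gamma$ of $\mathcal C$ satisfies

$$2\gamma=2+(b-2)\kappa^{L-1}\le b\kappa^{L-1}.$$

For a divisor $\Delta$, let $\mathcal L(\Delta)=\{g\in K:\operatorname{div}g\ge-\Delta\}$. Riemann–Roch implies that $\mathcal L(\Delta-o)\ne\mathcal L(\Delta)$ whenever $\deg\Delta\ge2\gamma$.

Let $p(m)$ be the least degree of a real polynomial $g_m$ with

$$g_m(Y_0,\dots,Y_{L-1})=y^m+O(y^{m+1}).$$

**Lemma 2 (Attainable orders).** *For every $m\ge0$, we have $p(m)\le\lceil m/\delta\rceil+(L+1)(\kappa-1)$.*

*Proof.* If $m<b$, take $Y_0^m$. Otherwise put $n=\lceil m/\delta\rceil+2(\kappa-1)$ and $\Delta=nH-bE-(m-b)o$. Then

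$$\deg\Delta\ge2(\kappa-1)L\kappa^{L-1}-b\kappa^{L-1}\ge b\kappa^{L-1}\ge2\gamma .$$

Hence some $g\in\mathcal L(nH-bE)$ has order exactly $m$ at $o$.

The space $\mathcal L(nH-bE)$ is Galois invariant. It is therefore spanned by elements $Y^aR(u)$, with $0\le a_j<\kappa$ and $R$ rational. The finite poles of $R$ lie among the points $-j$, and a pole of order $i$ at $-j$ satisfies $a_j+\kappa i\le n$. There is no pole at infinity, since otherwise $Y^aR$ would have order at most $L(\kappa-1)-\kappa=b-1$ on $E$.

By partial fractions, $R$ is a combination of $1$ and the functions $(u+j)^{-i}=Y_j^{\kappa i}$. Thus $g$ is a combination of monomials in which one exponent is at most $n$ and all others are less than $\kappa$. Its degree is at most $n+b$, as required. Normalize the leading coefficient and take real parts. ∎

### A.2 Constructing Stable Cells

Let $Z_j(y)$ be the time-$(-j)$ flow of $f_D$, viewed as a power series in $y\in\mathbb R^d$. We say that $f_D$ has *property $S_q$* if the following holds:

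> Every power series of order at least $2$ agrees, through degree $\kappa q+1$, with $g(Z_0,\dots,Z_{L-1})$ for some polynomial $g$ whose monomials have degrees in $[2,P]$.

**Lemma 3 (Lifting).** *Suppose that the model field $(y_1^D/\kappa,\dots,y_d^D/\kappa)$ has property $S_q$. Then every regular $f$ of degree $D$ on $\mathbb R^d$ has a residual cell of accuracy $q$. If $f$ is odd, the cell can be chosen odd.*

*Proof.* Property $S_q$ says that a certain finite matrix is surjective. The entries of this matrix are polynomials over $\mathbb Q$ in the coefficients of $f_D$. A minor that is nonzero at the model field is therefore nonzero at every algebraically independent tuple. A diagonal $f_D$ is conjugate to the model field by a complex rescaling of coordinates, which also preserves the rank. So $f_D$ has property $S_q$ in both regular cases.

To include the lower-degree terms, put $F(y,\epsilon)=\epsilon^Df(y/\epsilon)$. This is homogeneous of degree $D$ in $(y,\epsilon)$. For each fixed $s$, its flow

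$$\Psi_s(y,\epsilon)=\sum_{k\ge0}\frac{s^k}{k!}(F\cdot\nabla_y)^ky$$

is analytic near the origin. The $k$th term is homogeneous of degree $1+\kappa k$. Moreover,

$$\Psi_{-j}(y,0)=Z_j(y),\qquad \Psi_s(\epsilon x,\epsilon)=\epsilon\,\varphi_{s\tau}(x)\quad\text{for }\tau=\epsilon^\kappa .$$

Let $n=\kappa q+1$. Let $\mathcal G$ consist of the polynomials $g(\epsilon,X)$ of degree at most $P$ in $X$ whose monomials all have total degree at least $2$. We claim that every series in $(y,\epsilon)$ of order at least $2$ agrees through degree $n$ with $g(\epsilon,\Psi_0,\dots,\Psi_{1-L})$ for some $g\in\mathcal G$.

It suffices to treat monomials $\epsilon^ky^m$, and we use descending induction on $k$. The case $k>n$ is trivial. If $|m|\le1$, use $\epsilon^kX_0^m$. Otherwise, multiply the polynomial given by $S_q$ for $y^m$ by $\epsilon^k$. Through degree $n$, the remaining error is divisible by $\epsilon^{k+1}$ and has order at least $2$. This proves the claim.

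Apply the claim to each coordinate of $\Psi_1-y$. A monomial of total degree $r$ in $(\epsilon,X)$ expands into terms of degree congruent to $r$ modulo $\kappa$. We may therefore delete from $g$ all monomials with $r\not\equiv1\pmod\kappa$. The remaining monomials have total degree at least $\kappa+1$, and the error now has order at least $n+\kappa$. Hence

$$G_\tau(X)=X_0+\epsilon^{-1}g(\epsilon,\epsilon X),\qquad \epsilon=\tau^{1/\kappa},$$

is a residual cell. Its error on $B$ is $O(\epsilon^{n+\kappa-1})=O(\tau^{q+1})$.

If $f$ is odd, then $\Psi_s$ is odd in $y$, and we may also delete the monomials of even degree in $X$. ∎

The model field has property $S_q$ provided that

$$1+\sum_{i=1}^dp(m_i)\le P\qquad\text{whenever }m_1+\dots+m_d\le\kappa q.\tag{4}$$

Indeed, for $1\le|m|\le\kappa q$ and any coordinate $l$, the product

$$Z_{0,l}\prod_ig_{m_i}(Z_{0,i},\dots,Z_{L-1,i})$$

equals $y_ly^m$ plus terms of higher degree. Its monomials in the lags have degree at least $2$, because $g_{m_i}$ has no constant term when $m_i\ge1$. Subtracting such products degree by degree gives $S_q$.

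**Proof of the lower bounds in Theorem 1.** The bound on $q_{\rm add}$ is (1). Let $q=L\kappa^{L-2}(P-d(L+1)\kappa)$, which we may assume is positive. By Lemma 2, the left side of (4) is at most

$$1+\frac{\kappa q}{\delta}+d\big((L+1)(\kappa-1)+1\big)=P+1-dL\le P .$$

Lemma 3 gives $q_{\rm res}\ge q$. ∎

**Tensor-train rank for $d=1$.** A contracted train of rank $r$ is a product of $P$ matrices of size at most $r$, with entries affine in the lags. Our construction needs only powers of $X_0$, and $X_0$ times the monomials from Lemma 2. The cell is therefore a polynomial in $X_0$ plus $L$ terms

$$X_0\,\alpha_j^\top Q_j(X_j)\,\beta_j .$$

Here the lags other than $j$ are split into two halves, and $\alpha_j,\beta_j$ list the monomials in each half with exponents below $\kappa$. The matrix polynomial $Q_j$ has degree at most $P-1-b$.

Each vector has at most $\kappa^{\lfloor L/2\rfloor}$ entries, and together they take $b$ diagonal factors. Horner's rule, carrying $\alpha_j^\top$ alongside the partial sum, takes $\deg Q_j$ factors of size at most $2\kappa^{\lfloor L/2\rfloor}$. The polynomial in $X_0$ needs rank $2$. Ranks add under sums, which gives the bound stated after Theorem 1.

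### A.3 Upper Bounds

Call a Laurent monomial in $Y_0,\dots,Y_{L-1}$ *admissible* if it is a product of at most $P$ factors $Y_j^n$ with integers $n\le1$, and its total degree lies in $\{1,1+\kappa,1+2\kappa,\dots\}$. There are finitely many such monomials. Each vanishes on $E$, and has poles only on $H$, of order at most $P$.

**Lemma 4 (Blow-up).** *Let $f$ be regular, and suppose that a cell has accuracy $q$. Then some complex linear combination $g$ of admissible monomials satisfies*

$$\operatorname{ord}(Y_{-1}-g)\ge1+\kappa(q+1).\tag{5}$$

*If the cell is additive, each monomial of $g$ involves only one lag.*

*Proof.* We first find $v\in\mathbb C^d\setminus\{0\}$ such that

$$f_D(v)=-v/\kappa,\qquad \det\big(f_D'(v)-(n/\kappa)I\big)\ne0\quad(n=0,1,2,\dots).\tag{6}$$

For diagonal $f_D$, choose $c_iv_i^\kappa=-1/\kappa$, so that $f_D'(v)=-(D/\kappa)I$. At this point the derivative of $f_D(v)+v/\kappa$ is $-I$. By the implicit function theorem, every nearby leading part has a nearby solution $v$, and the eigenvalues of $f_D'(v)$ still have negative real parts.

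Some nearby leading part has algebraically independent coefficients. An automorphism of $\mathbb C$ carries it to any other leading part with that property, and preserves (6). Thus $v$ exists for every regular $f$.

The equation $d\xi/dt=f(\xi)$ now has a formal solution

$$\xi(t)=\sum_{n\ge-1}\xi_nt^{n/\kappa},\qquad \xi_{-1}=v .$$

Indeed, for $n\ge0$, the coefficient of $t^{n/\kappa-1}$ expresses $((n/\kappa)I-f_D'(v))\xi_n$ in terms of earlier coefficients.

Substitute $\xi$ into (2). Lag $j$ becomes $\sum_n\xi_n(t-j\tau)^{n/\kappa}$, expanded in powers of $\tau/t$. Choose a coordinate with $v_i\ne0$. Give $t$ and $\tau$ degree one, extract the part of degree $-1/\kappa$, and divide by $v_i$. This yields a finite relation

$$(t+\tau)^{-1/\kappa}-\sum_aC_a\,\tau^{k}\prod_j(t-j\tau)^{-a_j/\kappa}\equiv0\pmod{\tau^{q+1}},$$

where $\sum_ja_j=1+\kappa k$, $k\ge0$, and $Y^a$ is admissible. For an additive cell, each term involves only one $j$. Multiply by $t^{1/\kappa}$, set $\tau/t=-y^\kappa$, and multiply by $y$. The result is (5). ∎

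**Proof of the bound on $q_{\rm all}$ in Theorem 1.** Take $g$ from Lemma 4, and put

$$\Theta=\kappa(u-1)\frac{dg}{du}+g\in K .$$

The operator applied to $g$ annihilates $Y_{-1}$ and does not lower orders at points of $E$. Hence $\Theta$ has order at least $1+\kappa(q+1)$ at $o$. Its poles lie on $H$ and have order at most $P+\kappa$.

If $\Theta=0$, then $g$ is a constant multiple of $Y_{-1}$, and (5) forces the constant to be $1$. Then $g^\kappa=1/(u-1)$, which is impossible because $g$ has no pole over $u=1$.

So $\Theta\ne0$, and it has as many zeros as poles. This gives $1+\kappa(q+1)\le(P+\kappa)\delta$, and hence $q<L\kappa^{L-2}(P+\kappa)$. ∎

**Proof of the bound on $q_{\rm add}$ in Theorem 1.** Now $g$ is a combination of the powers $Y_j^{1+\kappa i}$ with $0\le i<M=\lceil P/\kappa\rceil$. Each is a constant multiple of $(d/ds)^iY_s$ at $s=j$. Therefore

$$Y_{-1}-g=\sum_{k\ge0}\binom{-1/\kappa}{k}\Lambda(s^k)\,y^{1+\kappa k},\qquad \Lambda(Q)=Q(-1)-\sum_{j=0}^{L-1}\sum_{i<M}c_{ij}Q^{(i)}(j),$$

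for some constants $c_{ij}$. The binomial coefficients are nonzero, so (5) says that $\Lambda$ annihilates every polynomial of degree at most $q$. It does not annihilate $\prod_j(s-j)^M$. Hence $q\le LM-1$. ∎

**Proof of Theorem 3 for regular fields.** When $\kappa=1$, the function $g$ in Lemma 4 is rational in $u$ and vanishes at infinity. Its poles lie at $0,\dots,1-L$ and have order at most $P$. By partial fractions, it is a combination of the powers $Y_j^i$ with $1\le i\le P$. The preceding proof therefore applies to every cell, and gives $q_{\rm all}\le LP-1$. ∎

### A.4 Fixed Tensor Order

Throughout this subsection $\kappa\ge2$.

**Lemma 5 (Wronskian count).** *Let $F_1,\dots,F_N$ be linearly independent Laurent monomials in $Y_{-1},\dots,Y_{L-1}$, each involving at most $k$ of these functions. Let $v_1<\dots<v_N$ be the orders of the nonzero elements of their span. Then*

$$\sum_iv_i-\sum_i\operatorname{ord}F_i\le\kappa kN(N-1).$$

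*Proof.* Let $W\ne0$ be their Wronskian with respect to $u$. Differentiation does not lower orders, so a change of basis gives $\operatorname{ord}W\ge\sum_iv_i$.

The quotient $W/\prod_iF_i=\det(F_i^{(l)}/F_i)_{i,\,0\le l<N}$ is rational in $u$. For each $i$, the entries $F_i^{(l)}/F_i$ have poles only at a fixed set of at most $k$ points, of order at most $N-1$. The quotient thus has at most $kN(N-1)$ finite poles, counted with multiplicity. Its order in $1/u=y^\kappa$ is at most this number. ∎

We use Mann's theorem in the following form. If a set $A$ of nonnegative integers contains $0$ and satisfies $|A\cap[1,x]|\ge x/h$ for every integer $x\ge1$, then every nonnegative integer is a sum of $h$ elements of $A$.

**Proof of Theorem 2(a).** Let $A$ be the set of $n$ for which some homogeneous polynomial of degree $k$ in $Y_0,\dots,Y_{L-1}$ has order $k+\kappa n$. The polynomials $Y_0^k$ and $Y_0^{k-1}(Y_1-Y_0)$ show that $0,1\in A$.

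Since $\kappa\ge2$, the $\binom Lk$ squarefree monomials of degree $k$ are linearly independent. By Lemma 5, for every $1\le N\le\binom Lk$, the set $A$ contains $N$ distinct elements with sum less than $kN^2$.

Put $q=2k\binom Lk$. For an integer $1\le x\le q$, let $a=|A\cap[0,x]|\ge2$.

- If $2a\le\binom Lk$, take $N=2a$. At least $a$ of the chosen elements exceed $x$, so $ax<4ka^2$.
- Otherwise, $a>\frac12\binom Lk=q/(4k)$.

In both cases $a>x/(4k)$, and hence $|A\cap[1,x]|=a-1\ge x/(8k)$. Apply Mann's theorem to $A\cup\{q+1,q+2,\dots\}$. Every integer in $[0,q]$ is then a sum of $8k$ elements of $A$.

Multiplying the corresponding polynomials gives every order $8k^2+\kappa n$ with $0\le n\le q$, at degree $8k^2$. Multiplication by $Y_0^i$, with $i<\kappa$, supplies the other residue classes. Powers of $Y_0$ supply the orders below $8k^2$. Thus $p(m)\le8k^2+\kappa-1$ for all $m\le\kappa q$. Condition (4) holds, and Lemma 3 applies. ∎

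**Proof of Theorem 2(b).** An admissible monomial involves at most $P$ lags, and its exponents lie in $[-P,P]$. For fixed $P$ there are therefore $O(L^P)$ of them. Take a maximal independent subset and adjoin $Y_{-1}$. This function is not in $K$, because $K$ is unramified over $u=1$.

We obtain $N=O(L^P)$ independent monomials with orders in $[1,P]$. By (5), one of the orders in their span exceeds $\kappa(q+1)$. Lemma 5 gives $\kappa(q+1)\le PN+\kappa PN(N-1)$, so $q<PN^2$. ∎

**Proof of Theorem 2(c).** Put $a=(L-1)/2$ and

$$q=a(L+1)+L=(L^2+2L-1)/2\le L^2 .$$

Write $z=y^2$ and $Y_j=y\,U_j(z)$, where $U_j=(1+jz)^{-1/2}$ has coefficients in $\mathbb Z[1/2]$. Modulo the prime $L$, we have $U_j(z)^L=U_j(z^L)$ and $U_j^{L-1}=(1+jz)^{-a}$. Hence

$$U_j(z)=(1+jz)^a\,U_j(z^L)\equiv(1+jz)^a(1+jz^L)^a\pmod{z^{L^2}}.$$

The right side is a polynomial of degree $L-1$ in $j$. Its values at the $L$ elements of $\mathbb F_L$ therefore span the same space as its coefficients

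$$\sum_{s+t=n}\binom as\binom at z^{s+Lt},\qquad 0\le n\le2a .$$

These have orders $0,1,\dots,a$ and $a+L,a+2L,\dots,a+aL$ in $z$. Sums of two numbers from $[0,a]$ cover $[0,L-1]$, so sums of three of these orders cover $[0,q-1]$.

The triple products of the $U_j$ thus span $\mathbb F_L[z]/(z^q)$. A minor that is nonzero modulo $L$ is nonzero, so they also span $\mathbb Q[z]/(z^q)$.

Consequently, cubic forms in the $Y_j$ attain the orders $3,5,\dots,2q+1$ in $y$. Their products with $Y_0$, together with $Y_0^2$, attain all even orders from $2$ to $2q$. This is property $S_q$ with $P=4$, and Lemma 3 applies. If $f$ is odd, the cell can be chosen odd, and then its degree is at most $3$. ∎

### A.5 Error Propagation

**Proof of Proposition 1.** Let $e_n=h_n-x(n\tau)$ and $E_n=\max_{1-L\le i\le n}|e_i|$. While $E_n\le\eta\le1$, the mean value formula gives

$$e_{n+1}=e_n+\tau\sum_{j=0}^{L-1}B_{n,j}e_{n-j}+O(\tau^{q+1}),$$

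with uniformly bounded matrices $B_{n,j}$.

Since $q\ge1$, we have $N_\tau(x,\dots,x)=f(x)+O(\tau)$ on $B$. Both sides are polynomials of bounded degree, so the same estimate holds for their derivatives. Hence

$$\sum_jB_{n,j}=f'(x(n\tau))+O(\tau+\eta).$$

The recursion and the bound on the starting errors also give $|e_{n-j}-e_n|=O(\tau E_n+\varepsilon+\tau^{q+1})$ for $0\le j<L$. Replace each $e_{n-j}$ by $e_n$ in the recursion, and choose $\eta$ and $\tau_0$ small enough. We obtain

$$E_{n+1}\le(1+\lambda\tau)E_n+C_1\tau(\varepsilon+\tau^q).$$

Induction gives the stated bound, with $C=1+C_1/\lambda$, for as long as that bound is at most $\eta$. ∎
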